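\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}

\begin{document}

\title{Characterizing bounded penalty parameters in smoothed sharp augmented Lagrangian methods for degenerate nonlinear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounded penalty parameters in sharp augmented Lagrangian methods}
\institute{}
\maketitle

\begin{abstract}
Romero, Fern\'andez and Torres proved that their two smoothed sharp augmented Lagrangian methods keep the penalty parameter bounded under linear independence of the constraint gradients and second--order sufficiency. This paper replaces both assumptions with the weighted error bound $\|x-\bar x\|\dist(x,X)\le\kappa\|h(x)\|$, where $X$ is the zero set of the constraint map $h$ and $\bar x$ is a limit point of the iterates. Under this bound, the penalty parameters are bounded if and only if the limit points admit Lagrange multipliers. The bound is strictly weaker than the usual error bound: for any given Jacobian, however degenerate, it holds for almost every second derivative. We prove that no weaker condition on the constraints gives the result for all objective functions. We also prove that the first two derivatives of the data at a stationary point guarantee bounded penalty parameters exactly when $h$ is 2--regular there. The subproblem tolerance is relaxed to the square root of the infeasibility, which is the largest possible order. Finally, we obtain superlinear convergence with nonunique multipliers and extend the boundedness theorem to inequality constraints.
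\end{abstract}

\section{Introduction}
Consider the equality constrained problem
\begin{equation}\label{eq:nlp}
\begin{array}{cl}
\textrm{minimize} & f(x)\\[1mm]
\textrm{subject to} & h(x)=0,
\end{array}
\end{equation}
with $f:\R^n\to\R$ and $h:\R^n\to\R^m$ of class $C^2$. Its feasible set is denoted by $X$ and its Lagrangian by $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. A point $\bar x\in X$ is \emph{stationary} if $\nabla_xL(\bar x,\bar\lambda)=0$ for some Lagrange multiplier $\bar\lambda\in\R^m$.

The Powell--Hestenes--Rockafellar (PHR) augmented Lagrangian adds the term $\frac\rho2\|h(x)\|^2$ to $L$, whereas the sharp augmented Lagrangian adds the nonsmooth term $r\|h(x)\|$. Romero, Fern\'andez and Torres \cite{RFT} introduced two methods that compute approximate stationary points of the following smoothing of the latter:
\begin{equation}\label{eq:smooth}
\hat L^s_{\lambda,r}(x,t)=f(x)+\langle\lambda,h(x)\rangle+\frac r{2t}\left(\|h(x)\|^2+s^2\right)+\frac r2t,\qquad t>0.
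\end{equation}
Their main theorem \cite[Section 4]{RFT} states that the penalty parameters $r_k$ are bounded under these assumptions:
\begin{itemize}
\item the iterates $x^k$ converge to a feasible point that satisfies the linear independence constraint qualification (LICQ) and the second--order sufficient condition (SOSC);
\item the multiplier estimates are projected onto a box containing the Lagrange multiplier;
\item $s_k=O(\|h(x^k)\|)$, and the subproblem tolerances satisfy $\varepsilon_k=o(\|h(x^k)\|)$.
\end{itemize}

For PHR methods, theorems of this kind appear in \cite{ABMS,BFM}. Local convergence without constraint qualifications is known under SOSC \cite{FS} and under noncriticality \cite{IKS}. These two results need a dual starting point close to a suitable multiplier, and they restrict which stationary point of each subproblem may be used. For arbitrary stationary points, the strongest result we know is due to Andreani, Haeser, Prado and Secchin \cite{AHPS}. They showed that the error bound
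\begin{equation}\label{eq:eb}
\dist(x,X)\le\kappa\|h(x)\|\qquad\text{for all $x$ near $\bar x$}
\end{equation}
is the weakest constraint qualification that keeps the PHR multiplier estimates bounded. Kanzow and Kr\"uger \cite{KK} extended its sufficiency to composite objectives. Together with Lemma \ref{lem:basic} below, their estimates also bound $\{r_k\}$ under \eqref{eq:eb}, so we regard that case as known. Recent work on sharp and smoothed exact penalties assumes the Mangasarian--Fromovitz condition \cite{BFHMP} or a gradient inequality that implies \eqref{eq:eb} \cite{ZLLX}.

In this work we go beyond \eqref{eq:eb}. Bounded penalty parameters force every limit point to be stationary. It is therefore natural to ask for which constraints this necessary condition is also sufficient. The answer is the \emph{weighted error bound} at $\bar x\in X$: there is $\kappa>0$ such that
\begin{equation}\label{eq:web}
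\|x-\bar x\|\dist(x,X)\le\kappa\|h(x)\|\qquad\text{for all $x$ near $\bar x$}.
\end{equation}
LICQ implies \eqref{eq:eb}, which implies \eqref{eq:web}. The second step is a large one. If $h'(\bar x)$ is neither injective nor surjective, then \eqref{eq:eb} fails and \eqref{eq:web} holds for almost every value of $h''(\bar x)$ (Remark \ref{rmk:generic}). Our main results are the following.
\begin{itemize}
\item Under \eqref{eq:web}, the penalty parameters are bounded if and only if the limit points are stationary (Theorem \ref{thm:main}). No second--order optimality condition is used, the box need not contain a multiplier, the iterates need not converge, and $\varepsilon_k=O(\|h(x^k)\|^{1/2})$ suffices.
\item If \eqref{eq:web} fails, then this conclusion fails for some objective function (Theorem \ref{thm:fixed}). Neither the order of $s_k$ nor that of $\varepsilon_k$ can be increased (Examples \ref{ex:s} and \ref{ex:eps}).
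\item The derivatives of order at most two at a stationary point guarantee bounded penalty parameters if and only if $h$ is 2--regular there (Theorem \ref{thm:jets}).
\end{itemize}

Inequality \eqref{eq:web} is not new. It comes from Avakov's distance estimate for 2--regular mappings \cite{Ava}; see also \cite{IS}. Avakov, Arutyunov and Izmailov \cite{AAI} already combined 2--regularity with a first--order condition, in place of a constraint qualification or SOSC, to prove exactness of a penalty function. Exactness concerns minimizers, and it does not suffice to control the stationary points accepted by the algorithms (Remark \ref{rmk:sosc}). Unbounded penalty multipliers have also been analyzed by second--order tools in \cite{BM}, in order to derive optimality conditions.

Section \ref{sec:methods} recalls the algorithms. Section \ref{sec:bounded} proves the boundedness theorem, and Section \ref{sec:necessity} shows that its hypotheses cannot be weakened. Section \ref{sec:rate} deals with the rate of convergence and Section \ref{sec:ineq} with inequality constraints. Conclusions are drawn in Section \ref{sec:concl}.

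Norms and inner products are Euclidean, and $\nabla h(x)=h'(x)^\top$. Once a point $\bar x\in X$ is fixed, we write
\[
A=h'(\bar x),\qquad B=h''(\bar x),\qquad K=\ker A,\qquad N=\ker A^\top .
\]
Here $B$ is a symmetric bilinear map. The orthogonal projector onto $N$ is denoted by $P$, so that $PA=0$.

\section{Inexact methods}\label{sec:methods}
Algorithms 2 and 3 of \cite{RFT} differ in one step only, and we state them as variants (F) and (V) of a single scheme. Since our results are asymptotic, the stopping test is omitted. A \emph{run} is any infinite sequence that complies with the steps below.

\medskip
\noindent\textbf{Algorithm 1} (Inexact sharp Lagrangian \cite{RFT})
\begin{description}
\item[\textbf{Step 0:}] \emph{Initialization.} Fix $\Omega=[\lambda_{\min},\lambda_{\max}]^m$, $\tau\in(0,1)$, $\gamma>1$, $x^0\in\R^n$, $\bar\lambda^0\in\Omega$ and $r_0>0$. The tolerances $\varepsilon_k\ge0$ tend to zero, and the parameters $s_k>0$ are bounded. Set $k=0$.
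\item[\textbf{Step 1:}] \emph{Primal variables.}

(F) Set $t_{k+1}=(\|h(x^k)\|^2+s_k^2)^{1/2}$ and find $x^{k+1}$ with
\[
\|\nabla_x\hat L^{s_k}_{\bar\lambda^k,r_k}(x^{k+1},t_{k+1})\|\le\varepsilon_k.
\]
(V) Find $x^{k+1}$ and $t_{k+1}>0$ with $\|\nabla\hat L^{s_k}_{\bar\lambda^k,r_k}(x^{k+1},t_{k+1})\|\le\varepsilon_k$.
\item[\textbf{Step 2:}] \emph{Multipliers.} Set $\rho_k=r_k/t_{k+1}$ and $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^{k+1})$.
\item[\textbf{Step 3:}] \emph{Penalty parameter.} Set $r_{k+1}=r_k$ if $\|h(x^{k+1})\|\le\tau\|h(x^k)\|$, and $r_{k+1}=\gamma r_k$ if not.
\item[\textbf{Step 4:}] \emph{Safeguard.} Choose any $\bar\lambda^{k+1}\in\Omega$, increase $k$ by one and return to Step 1.
\end{description}

When $\bar\lambda^{k+1}$ is the orthogonal projection of $\lambda^{k+1}$ onto $\Omega$, we speak of the \emph{projection rule}. Differentiating \eqref{eq:smooth} gives
\begin{equation}\label{eq:grad}
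\nabla_x\hat L^s_{\lambda,r}(x,t)=\nabla_xL\Big(x,\lambda+\frac rth(x)\Big),\qquad
\frac{\partial\hat L^s_{\lambda,r}}{\partial t}(x,t)=\frac r2\Big(1-\frac{\|h(x)\|^2+s^2}{t^2}\Big).
\end{equation}
Hence both variants satisfy
\begin{equation}\label{eq:res}
\|\nabla_xL(x^{k+1},\lambda^{k+1})\|\le\varepsilon_k.
\end{equation}
Conversely, Step 1 is fulfilled whenever \eqref{eq:res} holds and
\begin{equation}\label{eq:t}
t_{k+1}^2=\|h(x^k)\|^2+s_k^2\ \text{ in (F)},\qquad t_{k+1}^2=\|h(x^{k+1})\|^2+s_k^2\ \text{ in (V)}.
\end{equation}

The next lemma relates the penalty parameters to the multiplier steps. Item (b) is essentially contained in \cite[Section 3]{RFT}.

\begin{lemma}\label{lem:basic}
Every run has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For large $k$, $s_k/\sqrt2\le t_{k+1}\le\sqrt2\,(\|h(x^k)\|+\|h(x^{k+1})\|+s_k)$.
\item If $\{r_k\}$ is bounded, then $\sum_k\|h(x^k)\|<\infty$, $\{\lambda^k\}$ is bounded, and every limit point of $\{x^k\}$ is stationary.
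\item If $s_k=O(\|h(x^k)\|)$ and $\mathcal K=\{k\mid r_{k+1}>r_k\}$ is infinite, then $\rho_k\|h(x^{k+1})\|\to\infty$ along $\mathcal K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is clear for (F). For (V), \eqref{eq:grad} and $\varepsilon_k/r_k\to0$ give
\begin{equation}\label{eq:tV}
\tfrac12t_{k+1}^2\le\|h(x^{k+1})\|^2+s_k^2\le2t_{k+1}^2\qquad\text{for large }k.
\end{equation}

(b) For large $k$ we have $\|h(x^{k+1})\|\le\tau\|h(x^k)\|$, so the series converges. Moreover $\|h(x^{k+1})\|\le\sqrt2\,t_{k+1}$, by the definition of $t_{k+1}$ in (F) and by \eqref{eq:tV} in (V). Thus $\{\lambda^k\}$ is bounded, and we can pass to the limit in \eqref{eq:res} along subsequences.

(c) For $k\in\mathcal K$ we have $\|h(x^k)\|<\|h(x^{k+1})\|/\tau$, so (a) gives $t_{k+1}=O(\|h(x^{k+1})\|)$. Since $r_k\to\infty$, the claim follows. \qed
\end{proof}

\section{Boundedness of the penalty parameters}\label{sec:bounded}
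By Lemma \ref{lem:basic}(c), infinitely many increases of the penalty parameter produce large multipliers that are almost parallel to $h(x^{k+1})$. We shall show that \eqref{eq:web} excludes such multipliers near a stationary point. The hypotheses on the run are as follows.
\begin{enumerate}[label=(\textit{H\arabic*}),leftmargin=*]
\item The sequence $\{x^k\}$ is bounded and its limit points are feasible.
\item The weighted error bound \eqref{eq:web} holds at each limit point $\bar x$.
\item $s_k=O(\|h(x^k)\|)$ and $\varepsilon_k=O(\|h(x^k)\|^{1/2})$.
\end{enumerate}

The key estimate involves the constraints only.

\begin{lemma}\label{lem:core}
Let $\bar x\in X$, $x_j\to\bar x$ and $h(x_j)\ne0$. Suppose that $u_j\in\R^m$ satisfy
\[
u_j-\frac{h(x_j)}{\|h(x_j)\|}\to0,\qquad\nabla h(x_j)u_j\to0.
\]
Put $\delta_j=\|x_j-\bar x\|$, and let $z_j$ be the orthogonal projection of $x_j-\bar x$ onto $K$.
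\begin{enumerate}[label=(\alph*)]
\item We have $h(x_j)=O(\delta_j^2)$, $x_j-\bar x-z_j=O(\delta_j^2)$, and
\begin{equation}\label{eq:euler}
\langle\nabla h(x_j)u_j,z_j\rangle=2\|h(x_j)\|+o(\delta_j^2).
\end{equation}
\item If \eqref{eq:web} holds at $\bar x$, then $\liminf_j\|\nabla h(x_j)u_j\|/\delta_j>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $\bar x=0$.

(a) Since $A^\top u_j\to0$, we have $u_j-Pu_j\to0$. Using $PA=0$ and Taylor's formula,
\[
(1+o(1))\|h(x_j)\|=\langle Pu_j,h(x_j)\rangle=\tfrac12\langle Pu_j,B[x_j,x_j]\rangle+o(\delta_j^2).
\]
Hence $h(x_j)=O(\delta_j^2)$ and
\begin{equation}\label{eq:hB}
2\|h(x_j)\|=\langle u_j,B[x_j,x_j]\rangle+o(\delta_j^2).
\end{equation}
It follows that $Ax_j=h(x_j)+O(\delta_j^2)=O(\delta_j^2)$, and so $x_j-z_j=O(\delta_j^2)$. Since $Az_j=0$,
\[
h'(x_j)z_j=B[x_j,z_j]+o(\delta_j^2)=B[x_j,x_j]+o(\delta_j^2).
\]
Together with \eqref{eq:hB}, this gives \eqref{eq:euler}.

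(b) Suppose that $\nabla h(x_j)u_j=o(\delta_j)$ along a subsequence. Then \eqref{eq:euler} yields $h(x_j)=o(\delta_j^2)$. Let $p_j$ be a point of $X$ nearest to $x_j$, and put $w_j=x_j-p_j$. By \eqref{eq:web},
\[
\delta_j\|w_j\|\le\kappa\|h(x_j)\|,\qquad\text{and hence}\qquad w_j=o(\delta_j).
\]
As $h(p_j)=0$, we have $h(x_j)=h'(x_j)w_j+O(\|w_j\|^2)$. Taking the inner product with $u_j$, we obtain
\[
(1+o(1))\|h(x_j)\|=\langle\nabla h(x_j)u_j,w_j\rangle+O(\|w_j\|^2)=o(\delta_j\|w_j\|)=o(\|h(x_j)\|).
\]
This contradicts $h(x_j)\ne0$. \qed
\end{proof}

We deduce a bound on multiplier estimates that does not depend on how they are generated.

\begin{proposition}\label{prop:mult}
Let $\bar x$ be a stationary point at which \eqref{eq:web} holds. Let $x_j\to\bar x$ and $\lambda_j=\mu_j+\rho_jh(x_j)$, where $\{\mu_j\}$ is bounded and $\rho_j>0$. If
\[
\nabla_xL(x_j,\lambda_j)=O\big(\|h(x_j)\|^{1/2}+\rho_j^{-1/2}\big),
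\]
then $\{\lambda_j\}$ is bounded.
\end{proposition}
\begin{proof}
Otherwise $a_j=\rho_j\|h(x_j)\|\to\infty$ along a subsequence, on which eventually $\rho_j^{-1}\le\|h(x_j)\|$. Let $\bar\lambda$ be a Lagrange multiplier at $\bar x$, and put $u_j=(\lambda_j-\bar\lambda)/a_j$ and $\delta_j=\|x_j-\bar x\|$. Then $u_j-h(x_j)/\|h(x_j)\|\to0$ and
\[
a_j\nabla h(x_j)u_j=\nabla_xL(x_j,\lambda_j)-\nabla_xL(x_j,\bar\lambda)=O\big(\|h(x_j)\|^{1/2}+\delta_j\big).
\]
In particular, Lemma \ref{lem:core} applies. By its item (a), the right--hand side is $O(\delta_j)$. Therefore $\nabla h(x_j)u_j=o(\delta_j)$, which contradicts item (b). \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider a run of either variant of Algorithm 1 that satisfies (H1)--(H3). The following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\{r_k\}$ is bounded;
\item $\{\lambda^k\}$ is bounded;
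\item every limit point of $\{x^k\}$ is a stationary point of \eqref{eq:nlp}.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:basic}(b) shows that (a) implies (b). By (\textit{H1}) and \eqref{eq:res}, (b) implies (c).

Assume (c), and suppose that $\mathcal K=\{k\mid r_{k+1}>r_k\}$ is infinite. By (\textit{H1}), there is an infinite set $\mathcal K'\subset\mathcal K$ along which $x^{k+1}$ converges to some $\bar x$. This point is stationary and satisfies \eqref{eq:web}. For $k\in\mathcal K'$ we have $\|h(x^k)\|<\|h(x^{k+1})\|/\tau$, so \eqref{eq:res} and (\textit{H3}) give
\[
\nabla_xL(x^{k+1},\lambda^{k+1})=O\big(\|h(x^{k+1})\|^{1/2}\big).
\]
By Proposition \ref{prop:mult}, $\{\lambda^{k+1}\}_{k\in\mathcal K'}$ is bounded. Since $\Omega$ is bounded, this contradicts Lemma \ref{lem:basic}(c). \qed
\end{proof}

\begin{remark}
The assumptions of \cite{RFT} imply (\textit{H1})--(\textit{H3}) and (c), so the theorem proved there is a special case. Proposition \ref{prop:mult} also applies to the safeguarded PHR method with penalty parameters $\rho_k$ and tolerances $O(\rho_k^{-1/2})$. Its multiplier estimates are then bounded along every subsequence converging to a stationary point that satisfies \eqref{eq:web}. This is consistent with the minimality of \eqref{eq:eb} proved in \cite{AHPS}, because \eqref{eq:web} is not a constraint qualification. For instance, it holds for $h(x)=x^2$ at the origin, which is not stationary for $f(x)=x$.
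\end{remark}

To verify (\textit{H2}), and later to prove its necessity, we describe what happens when \eqref{eq:web} fails. The argument is the usual one behind Ekeland's principle \cite{Eke}.

\begin{lemma}\label{lem:ekeland}
If \eqref{eq:web} fails at $\bar x\in X$, then there are points $y_j\to\bar x$ with $h(y_j)\ne0$ such that $u_j=h(y_j)/\|h(y_j)\|$ satisfies $\nabla h(y_j)u_j=o(\|y_j-\bar x\|)$.
\end{lemma}
\begin{proof}
There are points $x_j\to\bar x$ with $\|x_j-\bar x\|\dist(x_j,X)>j\|h(x_j)\|$. In particular $x_j\notin X$. Put $c_j=2\|h(x_j)\|/\dist(x_j,X)>0$, and let $y_j$ minimize the coercive function $y\mapsto\|h(y)\|+c_j\|y-x_j\|$. Comparison with $y=x_j$ gives
\[
\|y_j-x_j\|\le\tfrac12\dist(x_j,X)\le\tfrac12\|x_j-\bar x\|.
\]
Hence $y_j\to\bar x$ and $h(y_j)\ne0$. The function $\|h(\cdot)\|$ is differentiable at $y_j$ with gradient $\nabla h(y_j)u_j$. By minimality,
\[
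\|\nabla h(y_j)u_j\|\le c_j\le\frac2j\|x_j-\bar x\|\le\frac4j\|y_j-\bar x\|.
\]
\qed
\end{proof}

Following \cite{Ava,IS}, the map $h$ is called \emph{2--regular} at $\bar x\in X$ if
\[
d\in K\setminus\{0\},\quad PB[d,d]=0\qquad\Longrightarrow\qquad\{PB[d,v]\mid v\in K\}=N.
\]
Under LICQ we have $N=\{0\}$, and the condition holds trivially. Note that it fails exactly when there are unit vectors $d\in K$ and $\eta\in N$ such that
\begin{equation}\label{eq:sing}
PB[d,d]=0,\qquad\langle\eta,B[d,v]\rangle=0\quad\text{for all }v\in K.
\end{equation}
The next proposition is a form of Avakov's estimate \cite{Ava}. We include a proof, as it follows at once from the lemmas above.

\begin{proposition}\label{prop:2reg}
If $h$ is 2--regular at $\bar x\in X$, then \eqref{eq:web} holds at $\bar x$.
\end{proposition}
\begin{proof}
Let $\bar x=0$ and suppose that \eqref{eq:web} fails. Take $y_j$ and $u_j$ from Lemma \ref{lem:ekeland}, and put $\delta_j=\|y_j\|$. Along a subsequence, $y_j/\delta_j\to d$ and $u_j\to\eta$. These are unit vectors, and $A^\top\eta=0$. By Lemma \ref{lem:core}(a), $d\in K$ and $h(y_j)=o(\delta_j^2)$. Thus $PB[d,d]=\lim2Ph(y_j)/\delta_j^2=0$. For $v\in K$, we also have $\langle\eta,B[d,v]\rangle=\lim\langle u_j,h'(y_j)v\rangle/\delta_j=0$. So \eqref{eq:sing} holds, a contradiction. \qed
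\end{proof}

\begin{remark}\label{rmk:generic}
Fix a Jacobian $A$ with $K\ne\{0\}$ and $N\ne\{0\}$. The map $(B,d)\mapsto PB[d,d]\in N$ is a submersion for $d\in K\setminus\{0\}$, because it is linear and surjective in $B$. By the parametric transversality theorem \cite[Chapter 2]{GP}, for almost every $B$ zero is a regular value of $d\mapsto PB[d,d]$ on $K\setminus\{0\}$. This is 2--regularity, so \eqref{eq:web} holds for almost every $B$.

In contrast, suppose that \eqref{eq:eb} holds, and let $d\in K$. Since $h(\bar x+\theta d)=O(\theta^2)$, there are feasible points $\bar x+\theta d+O(\theta^2)$. Expanding $Ph$ at these points gives $PB[d,d]=0$. Thus \eqref{eq:eb} confines $B$ to a proper linear subspace.
\end{remark}

\section{Necessity of the hypotheses}\label{sec:necessity}
The constructions of this section apply to both variants, with $t_{k+1}$ given by \eqref{eq:t}. We fix a $C^\infty$ function $\varphi:\R^n\to\R$ that equals one near the origin and has compact support in the open unit ball.

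\subsection{Fixing the constraints}
The first result shows that no weaker property of $h$ can replace (\textit{H2}) in Theorem \ref{thm:main}. It plays for \eqref{eq:web} the role that the minimality theorem of \cite{AHPS} plays for \eqref{eq:eb}.

\begin{theorem}\label{thm:fixed}
Let $\bar x\in X$. Fix a variant of Algorithm 1 and the parameters $\Omega,\tau,\gamma,\bar\lambda^0,r_0$. The following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item the weighted error bound \eqref{eq:web} holds at $\bar x$;
\item for every $f\in C^2$ for which $\bar x$ is stationary, every run that converges to $\bar x$ and satisfies (H3) has bounded penalty parameters.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, (a) implies (b). Suppose that (a) fails, and let $\bar x=0$. Take $y_j$ and $u_j$ from Lemma \ref{lem:ekeland}, and write $\delta_j=\|y_j\|$ and $\beta_j=\|h(y_j)\|$. Put $R_j=\gamma^jr_0$. After extracting a subsequence, indexed by $j\ge0$, we may assume that for $j\ge1$
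\begin{equation}\label{eq:sparse}
\delta_j\le\frac{\delta_{j-1}}4,\qquad\beta_j\le\tau\beta_{j-1},\qquad
R_j\|\nabla h(y_j)u_j\|\le\min\Big\{\frac{\delta_j}{2^j},\frac{\beta_{j-1}}{2j}\Big\}.
\end{equation}
Let $\mu=\bar\lambda^0$ and $g_j=-R_j\nabla h(y_j)u_j/\sqrt2$, and define
\[
f(x)=-\langle\mu,h(x)\rangle+\sum_{j\ge0}\varphi\Big(\frac{2(x-y_j)}{\delta_j}\Big)\langle g_j,x-y_j\rangle.
\]
The terms of the series have disjoint supports, none of which contains the origin. The $j$--th term has $C^2$ norm $O(\|g_j\|/\delta_j)=O(2^{-j})$. Hence $f\in C^2$, $\nabla_xL(0,\mu)=0$ and $\nabla_xL(y_j,\mu)=g_j$.

Now set
\[
x^{2j}=x^{2j+1}=y_j,\qquad\bar\lambda^k=\mu,\qquad s_k=\|h(x^k)\|,\qquad\varepsilon_k=\frac{\|h(x^k)\|}{k+1}.
\]
Then $x^k\to0$ and (\textit{H3}) holds. Step 3 increases the penalty parameter exactly for even $k$. Thus, for $k\in\{2j-1,2j\}$, we have $r_k=R_j$, $x^{k+1}=y_j$ and
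\[
\nabla_xL(x^{k+1},\lambda^{k+1})=\Big(\frac{\beta_j}{t_{k+1}}-\frac1{\sqrt2}\Big)R_j\nabla h(y_j)u_j.
\]
If $k=2j$, then $t_{k+1}=\sqrt2\beta_j$ and this vector is zero. If $k=2j-1$, then $t_{k+1}\ge\beta_j$, and by \eqref{eq:sparse} its norm is at most $\beta_{j-1}/(2j)=\varepsilon_k$. So \eqref{eq:res} holds for all $k$. We have built a run with $r_k\to\infty$, and (b) fails. \qed
\end{proof}

\subsection{Varying the constraints}
LICQ and SOSC depend only on the first two derivatives of the data at $\bar x$. The next theorem identifies the best condition of this type. Unlike the previous construction, which keeps $\bar\lambda^k$ constant, this one uses the projection rule and solves every subproblem exactly. Perturbing a map along a sequence of almost singular points is a familiar device in the theory of sufficiency of jets; see Kuo \cite{Kuo}.

\begin{theorem}\label{thm:jets}
Let $\bar x$ be a stationary point of \eqref{eq:nlp}. Fix a variant of Algorithm 1 and the parameters $\Omega,\tau,\gamma,\bar\lambda^0,r_0$. The following statements are equivalent:
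\begin{enumerate}[label=(\alph*)]
\item $h$ is 2--regular at $\bar x$;
\item for every $\tilde h\in C^2$ with $\tilde h(x)-h(x)=o(\|x-\bar x\|^2)$, every run for the data $(f,\tilde h)$ that converges to $\bar x$ and satisfies (H3) has bounded penalty parameters.
\end{enumerate}
If (a) fails, then (b) is violated by a map $\tilde h\in C^\infty$ and a run with the projection rule, $\varepsilon_k=0$, $s_k=\|\tilde h(x^k)\|$ and $r_k=\gamma^kr_0$.
\end{theorem}
\begin{proof}
Stationarity and 2--regularity at $\bar x$ pass from $h$ to $\tilde h$. So (a) implies (b), by Proposition \ref{prop:2reg} and Theorem \ref{thm:main}. Suppose that (a) fails. Let $\bar x=0$, and take unit vectors $d$ and $\eta$ as in \eqref{eq:sing}.

\emph{A polynomial that is singular along a curve.} Since $B[d,d]\in N^\perp=\range A$, there is $w\in K^\perp$ with $Aw+\frac12B[d,d]=0$. The linear form $\langle\eta,B[d,\cdot]\rangle$ vanishes on $K$, so there is $\nu\in N^\perp$ with $\langle A^\top\nu,v\rangle+\langle\eta,B[d,v]\rangle=0$ for all $v\in\R^n$. Put
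\[
\xi(\theta)=\theta d+\theta^2w,\quad u(\theta)=\eta+\theta\nu,\quad\ell(x)=\langle d,x\rangle,\quad T(x)=Ax+\tfrac12B[x,x].
\]
Then
\[
\ell(\xi(\theta))=\theta,\quad\langle\eta,u(\theta)\rangle=1,\quad T(\xi(\theta))=O(\theta^3),\quad\nabla T(\xi(\theta))u(\theta)=O(\theta^2).
\]
The polynomial map $p_1(x)=T(x)-T(\xi(\ell(x)))$ equals $T(x)+O(\|x\|^3)$ and vanishes on the curve $\xi$. Therefore $b(\theta)=\nabla p_1(\xi(\theta))u(\theta)$ satisfies $b(\theta)=O(\theta^2)$ and $\langle b(\theta),\xi'(\theta)\rangle=0$.

Let $\psi(x)=\langle b(\ell(x)),x-\xi(\ell(x))\rangle$. This polynomial is $O(\|x\|^3)$, vanishes on the curve, and satisfies
\[
\nabla\psi(\xi(\theta))=b(\theta)-\langle b(\theta),\xi'(\theta)\rangle d=b(\theta).
\]
Consequently $p=p_1-\psi\eta$ has the properties
\begin{equation}\label{eq:poly}
p(x)=T(x)+O(\|x\|^3),\qquad p(\xi(\theta))=0,\qquad\nabla p(\xi(\theta))u(\theta)=0.
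\end{equation}

\emph{The sequences.} Fix $q\in(\tau,1)$ and set
\[
\theta_k=\frac1{k+1},\qquad x^k=\xi(\theta_k),\qquad s_k=q^k,\qquad r_k=\gamma^kr_0.
\]
Let $t_{k+1}=\sqrt2\,q^k$ in (F), and $t_{k+1}=\sqrt{1+q^2}\,q^k$ in (V). Then $a_k=r_kq^{k+1}/t_{k+1}$ is a constant positive multiple of $\gamma^k$.

We define the multipliers recursively. Given $\bar\lambda^k$, choose $\lambda^{k+1}\ne0$ with $\|\lambda^{k+1}-\bar\lambda^k\|=a_k$. Whenever $a_k>\|\bar\lambda^k\|$, this sphere meets every ray from the origin, and we choose $\lambda^{k+1}$ to be a positive multiple of $u(\theta_{k+1})$. This case occurs for all large $k$. Let $\bar\lambda^{k+1}$ be the projection of $\lambda^{k+1}$ onto $\Omega$.

Put $y^0=\eta$ and $G_0=0$, and for $k\ge1$ put
\[
y^k=\frac{t_k}{r_{k-1}}(\lambda^k-\bar\lambda^{k-1}),\qquad
G_k=-\frac{\big(\nabla f(x^k)+\nabla p(x^k)\lambda^k\big)(\lambda^k)^\top}{\|\lambda^k\|^2}.
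\]
Then $\|y^k\|=q^k$. For large $k$ we have $\nabla p(x^k)\lambda^k=0$ by \eqref{eq:poly}, and hence $G_k=O(\gamma^{-k})$.

\emph{The perturbed constraints.} Let $\sigma_k=(\theta_k-\theta_{k+1})/2$ and
\[
\tilde h(x)=p(x)+\sum_{k\ge0}\varphi\Big(\frac{x-x^k}{\sigma_k}\Big)\big(y^k+G_k^\top(x-x^k)\big).
\]
Since $\ell(x^k)=\theta_k$ and $\{\sigma_k\}$ decreases, the terms have disjoint supports, none of which contains the origin. The derivatives of order $i$ of the $k$--th term are $O(k^{2i}(q^k+\gamma^{-k}))$, which is summable for each $i$. So the series defines a $C^\infty$ map that vanishes at the origin with all its derivatives. By \eqref{eq:poly}, $\tilde h(x)-h(x)=o(\|x\|^2)$.

By construction, $\tilde h(x^k)=y^k$ and $\nabla\tilde h(x^k)=\nabla p(x^k)+G_k$. Hence \eqref{eq:t} and Step 2 hold, and $\nabla f(x^k)+\nabla\tilde h(x^k)\lambda^k=0$ for $k\ge1$. As $q>\tau$, Step 3 multiplies the penalty parameter by $\gamma$ at every iteration. The sequences therefore form the required run. \qed
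\end{proof}

\begin{remark}\label{rmk:sosc}
Theorem \ref{thm:jets} holds whether or not SOSC is satisfied. In particular, LICQ cannot simply be deleted from the theorem of \cite{RFT}. For example, take $n=m=1$, $f(x)=x^2$ and $h(x)=x^3$, which is not 2--regular at the origin. For the resulting $\tilde h$, the origin satisfies SOSC and is the unique global minimizer of $f+r|\tilde h|$ for every $r\ge0$. Nevertheless, there is a run converging to it with $r_k\to\infty$.
\end{remark}

\subsection{Relaxing the tolerances}
The following examples show that both orders in (\textit{H3}) are optimal. The first also illustrates the scope of Theorem \ref{thm:main}.

\begin{example}\label{ex:s}
On $\R^2$, let $f(x)=-\|x\|^2$ and $h(x)=(x_1^2-x_2^2,\,2x_1x_2)$. Since $\|h(x)\|=\|x\|^2$, the origin is the only feasible point, \eqref{eq:web} holds there and \eqref{eq:eb} does not. Every $\lambda$ is a Lagrange multiplier. None satisfies SOSC, because $\nabla^2_{xx}L(0,\lambda)$ has trace $-4$. Still, by Theorem \ref{thm:main}, every run satisfying (\textit{H1}) and (\textit{H3}) has bounded penalty parameters.

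Now let $s_k=\omega(\|h(x^k)\|)$, where $\omega$ is positive and bounded on $(0,\infty)$ and $\omega(y)/y\to\infty$ as $y\searrow0$. Take $\Omega=[-1,1]^2$, $r_0>2$ and $\lambda^k=\bar\lambda^k=((-1)^k,0)$. Put $x^{k+1}=(0,\sqrt{2/\rho_k})$ for even $k$, and $x^{k+1}=(\sqrt{2/\rho_k},0)$ for odd $k$. In variant (V), \eqref{eq:t} amounts to $t_{k+1}=s_k(1-4/r_k^2)^{-1/2}$. Direct substitution shows that this is a run with $\varepsilon_k=0$ and the projection rule, and that
\[
\|h(x^{k+1})\|=2t_{k+1}/r_k\ge2s_k/r_k.
\]
If $\{r_k\}$ were bounded, we would have $h(x^k)\to0$ and then $\|h(x^{k+1})\|/\|h(x^k)\|\to\infty$, contradicting Step 3. Hence $r_k\to\infty$. The displayed equality and the boundedness of $\{s_k\}$ then give $x^k\to0$.
\end{example}

\begin{example}\label{ex:eps}
On $\R$, let $f(x)=h(x)=x^2$. The origin is stationary and satisfies \eqref{eq:web}. Let $s_k=h(x^k)$ and $\varepsilon_k=\omega(h(x^k))$, where $\omega(y)\to0$ and $\omega(y)/\sqrt y\to\infty$ as $y\searrow0$. Put $C_k=2(1+\max_{\mu\in\Omega}|\mu|+\gamma^kr_0)$. Choose positive numbers $y_j\searrow0$ with $\omega(y_j^2)\ge C_{2j+1}y_j$, and set $x^{2j}=x^{2j+1}=y_j$. Since $h(x^{k+1})\le t_{k+1}$ and $r_k\le\gamma^kr_0$,
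\[
|\nabla_xL(x^{k+1},\lambda^{k+1})|\le C_kx^{k+1}\le C_kx^k\le\varepsilon_k.
\]
So this is a run for any choice in Step 4. It converges to the origin, and the penalty parameter increases at every even $k$.
\end{example}

\section{Rate of convergence}\label{sec:rate}
The proof in \cite{RFT} also shows that the infeasibility decreases superlinearly. This can fail without a second--order condition: the run of Example \ref{ex:s}, with $s_k=\|h(x^k)\|$ and $r_0$ large, converges only linearly. The next proposition shows that SOSC at one multiplier is enough. That multiplier need not be unique or close to the dual iterates. The proof adapts the Fej\'er--type argument used for convex problems in \cite{Roc}.

\begin{proposition}\label{prop:rate}
Consider a run with the projection rule such that $x^k\to\bar x$, $\{r_k\}$ is bounded, $s_k=O(\|h(x^k)\|)$ and $\varepsilon_k=O(t_{k+1})$. Suppose that $\nabla^2_{xx}L(\bar x,\bar\lambda)$ is positive definite on $K$ for some Lagrange multiplier $\bar\lambda\in\Omega$. Then
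\[
\|h(x^{k+1})\|+\|x^{k+1}-\bar x\|^2=o(\|h(x^k)\|).
\]
\end{proposition}
\begin{proof}
Let $\bar x=0$. By Lemma \ref{lem:basic}, $\{\lambda^k\}$ is bounded, $\sum_k\|h(x^k)\|<\infty$ and $t_{k+1}=O(\|h(x^k)\|)$. Abbreviate
\[
x=x^{k+1},\quad\lambda=\lambda^{k+1},\quad e=\nabla_xL(x,\lambda),\quad\delta=\|x\|,\quad\beta=\|e\|+\|h(x)\|.
\]
Let $H=\nabla^2_{xx}L(0,\lambda)$ and $\bar H=\nabla^2_{xx}L(0,\bar\lambda)$. The projection $z$ of $x$ onto $K$ satisfies $x-z=O(\|Ax\|)=O(\beta+\delta^2)$. Taylor's formula gives
\[
e=A^\top(\lambda-\bar\lambda)+Hx+o(\delta).
\]
Hence $A^\top(\lambda-\bar\lambda)=O(\beta+\delta)$. Taking the inner product with $z$, we also get $\langle Hx,x\rangle=O(\beta\delta)+o(\delta^2)$. Therefore
\begin{align*}
\langle\lambda-\bar\lambda,h(x)\rangle
&=\langle A^\top(\lambda-\bar\lambda),x-z\rangle+\tfrac12\langle(H-\bar H)x,x\rangle+o(\delta^2)\\
&=-\tfrac12\langle\bar Hz,z\rangle+O(\beta^2+\beta\delta)+o(\delta^2).
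\end{align*}
Since $\|z\|^2=\delta^2+O(\beta^2)+o(\delta^2)$, positive definiteness and Young's inequality give constants $c,C>0$ such that, for large $k$,
\[
\langle\lambda-\bar\lambda,h(x)\rangle\le-c\delta^2+C\beta^2.
\]
Multiply by $2\rho_k$, and use $\rho_kh(x)=\lambda-\bar\lambda^k$ and $\|\bar\lambda^{k+1}-\bar\lambda\|\le\|\lambda-\bar\lambda\|$. With $a_k=\rho_k\|h(x^{k+1})\|$, we obtain
\[
\|\bar\lambda^{k+1}-\bar\lambda\|^2+a_k^2+2c\rho_k\|x^{k+1}\|^2\le\|\bar\lambda^k-\bar\lambda\|^2+4C\big(a_k\|h(x^{k+1})\|+\rho_k\varepsilon_k^2\big).
\]
The sequence $\{a_k\}$ is bounded and $\rho_k\varepsilon_k^2=O(t_{k+1})$, so the last term is summable. Thus $a_k\to0$ and $\rho_k\|x^{k+1}\|^2\to0$. The result follows because $1/\rho_k=O(\|h(x^k)\|)$. \qed
\end{proof}

The condition $\varepsilon_k=O(t_{k+1})$ holds in variant (F) if $\varepsilon_k=O(\|h(x^k)\|)$, and in both variants if $\varepsilon_k=O(s_k)$. In these cases, when \eqref{eq:web} holds at $\bar x$, the boundedness of $\{r_k\}$ follows from Theorem \ref{thm:main}.

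\section{Inequality constraints}\label{sec:ineq}
Split $\{1,\dots,m\}$ into two sets $E$ and $I$, and consider the problem
\begin{equation}\label{eq:ineq}
\begin{array}{cl}
\textrm{minimize} & f(x)\\[1mm]
\textrm{subject to} & h_i(x)=0\ \ (i\in E),\qquad h_i(x)\le0\ \ (i\in I).
\end{array}
\end{equation}
Stationarity now refers to the Karush--Kuhn--Tucker conditions. As is customary for PHR methods, we introduce nonnegative slack variables in \eqref{eq:smooth} and minimize over them. This replaces $h(x)$ by $v(x,\lambda,r/t)$, where
\[
v_i(x,\lambda,\rho)=h_i(x)\ \ (i\in E),\qquad v_i(x,\lambda,\rho)=\max\{h_i(x),-\lambda_i/\rho\}\ \ (i\in I).
\]
The resulting function is $C^1$ in $(x,t)$, and \eqref{eq:grad} remains valid with $v(x,\lambda,r/t)$ in place of $h(x)$.

In Algorithm 1 and in (\textit{H3}), we accordingly replace each $h(x^k)$ by $v^k$, where $v^0=v(x^0,\bar\lambda^0,r_0)$ and $v^{k+1}=v(x^{k+1},\bar\lambda^k,\rho_k)$. We also require $\bar\lambda^k_i\ge0$ for $i\in I$. Then \eqref{eq:res} still holds. For $i\in I$ we have $\lambda^{k+1}_i\ge0$ and $h_i(x^{k+1})\le v_i^{k+1}$, with equality if $\lambda_i^{k+1}>0$. It follows that Lemma \ref{lem:basic} and its proof remain valid with $v^k$ in place of $h(x^k)$.

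For an index set $J$, write $h_J=(h_i)_{i\in J}$. We say that \eqref{eq:web} holds for $h_J$ if it holds with $h_J$ and $h_J^{-1}(0)$ in place of $h$ and $X$. One new difficulty arises: a multiplier at $\bar x$ may need constraints whose multiplier estimates are zero.

\begin{theorem}\label{thm:ineq}
Consider a run for problem \eqref{eq:ineq} that satisfies (H1) and (H3). Suppose that, at each limit point $\bar x$, the bound \eqref{eq:web} holds for $h_J$ whenever $J\ne\emptyset$ and $E\subset J\subset\{i\mid h_i(\bar x)=0\}$. Then $\{r_k\}$ is bounded if and only if every limit point of $\{x^k\}$ is stationary.
\end{theorem}
\begin{proof}
Necessity is Lemma \ref{lem:basic}(b). Suppose that all limit points are stationary and that $\{r_k\}$ is unbounded. As in the proof of Theorem \ref{thm:main}, there is a subsequence of iterations along which
\[
x\to\bar x,\qquad\lambda=\mu+\rho v,\qquad\rho\|v\|\to\infty,\qquad e:=\nabla_xL(x,\lambda)=O(\|v\|^{1/2}).
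\]
Here $x,\lambda,v,\mu,\rho$ stand for $x^{k+1},\lambda^{k+1},v^{k+1},\bar\lambda^k,\rho_k$. Let $\bar x=0$ and $\delta=\|x\|$. Since $|v_i|\le|h_i(x)|$, we have $\rho\to\infty$.

Passing to a further subsequence, we may assume that $J=E\cup\{i\in I\mid\lambda_i>0\}$ is constant. Because $\rho\to\infty$, all its indices are active at the origin. We have $v_J=h_J(x)$. For $i\notin J$ we have $\lambda_i=0$, $h_i(x)\le0$ and $\rho v_i=-\mu_i=O(1)$. Hence $J\ne\emptyset$, $a:=\rho\|h_J(x)\|\to\infty$ and $\|v\|=O(\|h_J(x)\|)$.

The vector $u=\lambda_J/a$ satisfies
\[
u-\frac{h_J(x)}{\|h_J(x)\|}\to0,\qquad\nabla h_J(x)u=\frac{e-\nabla f(x)}a=O(1/a).
\]
So Lemma \ref{lem:core} applies to $h_J$. Its items (a) and (b) give, respectively,
\begin{equation}\label{eq:adelta}
e=O(\delta),\qquad a\delta=O(1).
\end{equation}

By stationarity, $-\nabla f(0)$ is, modulo $\range\nabla h_J(0)$, a nonnegative combination of gradients of active constraints outside $J$. Carath\'eodory's theorem for cones then provides a set $G$ of active indices outside $J$, possibly empty, and a vector $\hat\lambda$ supported on $J\cup G$, with these properties: $\nabla_xL(0,\hat\lambda)=0$, $\hat\lambda_i>0$ for $i\in G$, and the vectors $\nabla h_i(0)$, $i\in G$, are linearly independent modulo $\range\nabla h_J(0)$. Put
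\[
\sigma=\sum_{i\in G}\hat\lambda_i|h_i(x)|,\qquad D=a\|h_J(x)\|+\sigma>0.
\]

Let $z$ be the projection of $x$ onto $\ker h_J'(0)$. Since $x-z=O(\delta^2)$ and $h_G(x)\le0$,
\[
\langle\nabla f(x),z\rangle=-\sum_{i\in G}\hat\lambda_i\langle\nabla h_i(0),z\rangle+O(\delta^2)=\sigma+O(\delta^2).
\]
Take the inner product of $e=\nabla f(x)+a\nabla h_J(x)u$ with $z$. By \eqref{eq:euler} and \eqref{eq:adelta}, we get $\sigma+2a\|h_J(x)\|=O(\delta^2)+o(a\delta^2)$. Therefore
\begin{equation}\label{eq:D}
D=o(a\delta^2)=o(\delta).
\end{equation}

Next we estimate the distance from $x$ to the zero set of $h_{J\cup G}$. Let $Q$ be the orthogonal projector onto $\range h_J'(0)$. By the choice of $G$, the map $\Phi=(Qh_J,h_G)$, with values in $\range h_J'(0)\times\R^G$, has a surjective derivative at the origin. By Lyusternik's theorem, there is $x'$ with $\Phi(x')=0$ and
\[
\|x'-x\|=O(\|\Phi(x)\|)=O(\|h_J(x)\|+\sigma)=o(\delta).
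\]
The map $h_J-Qh_J$ has zero derivative at the origin, so
\[
\|h_{J\cup G}(x')\|=\|(h_J-Qh_J)(x')\|\le\|h_J(x)\|+O(\delta\|x'-x\|)=O(\|h_J(x)\|+\delta\sigma).
\]
Now apply \eqref{eq:web} for $h_{J\cup G}$ at the point $x'$, whose norm is eventually at least $\delta/2$. We obtain a point $p$ with $h_{J\cup G}(p)=0$ such that $w=x-p$ satisfies $\|w\|=O(\|h_J(x)\|/\delta+\sigma)$. By \eqref{eq:adelta} and \eqref{eq:D},
\[
a\delta\|w\|=O(D),\qquad\|w\|=o(\delta).
\]

Finally, $\lambda-\hat\lambda$ is supported on $J\cup G$ and has norm $O(a)$. Hence
\begin{align*}
(1+o(1))D=\langle\lambda-\hat\lambda,h(x)\rangle
&=\langle\lambda-\hat\lambda,h'(x)w\rangle+O(a\|w\|^2)\\
&=\langle e-\nabla_xL(x,\hat\lambda),w\rangle+O(a\|w\|^2)\\
&=O(\delta\|w\|)+o(a\delta\|w\|)=o(D).
\end{align*}
This contradicts $D>0$. \qed
\end{proof}

There are finitely many sets $J$. By Remark \ref{rmk:generic}, the regularity assumption of Theorem \ref{thm:ineq} at a given point therefore holds for almost every choice of the second derivatives, whatever the gradients are.

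\section{Conclusions}\label{sec:concl}
For equality constraints, the weighted error bound is exactly the condition under which stationarity of the limit guarantees bounded penalty parameters in the methods of \cite{RFT}, for all objective functions. Among conditions on the first two derivatives, the exact one is 2--regularity. Second--order sufficiency plays no part in either characterization, but it yields superlinear convergence.

As in \cite{RFT}, the quantity shown to be bounded is the sharp penalty parameter $r_k$. The coefficient $r_k/t_{k+1}$ of the quadratic term still tends to infinity as the smoothing vanishes. For inequality constraints, we have proved only that the regularity assumption is sufficient, and we do not claim that it is the weakest one.

\end{document}
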